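# m + Oₙ(1) States Suffice for Uncoupled Mixed-Action Automata to Reach a Pure Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

A game with $n$ players and $m$ actions per player is played repeatedly by automata, each built from its own player's payoffs only. We show that $m+C_n$ states per player, where $C_n$ depends only on $n$, guarantee almost sure convergence to a pure Nash equilibrium whenever one exists. The automata have mixed actions, deterministic transitions and designated starting states. For $n\ge3$ the bound is optimal up to the value of $C_n$. For $m>C_n$ it improves Babichenko's bound of $2m$, which had been stated to be optimal for $n\ge4$. For automata with pure actions we show that the optimum is $(2+o(1))m$ as $m$ and $n/\log m$ tend to infinity, whether transitions are stochastic or deterministic.

## 1 Introduction

We ask how much memory the players of a repeated game need in order to settle on a pure Nash equilibrium, when no player's strategy may depend on the payoffs of the others. Such strategies are called *uncoupled*, following Hart and Mas-Colell [2].

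In [3], Theorem 3, Hart and Mas-Colell show that randomizing players need to recall only two periods. Jaggard, Lutz, Schapira and Wright show in [4], Theorem 14, that three periods suffice for deterministic players. With $n$ players and $m$ actions each, however, storing even one period takes $m^n$ states.

Babichenko [1] counts states directly. For $n\ge3$ he constructs automata with $2m$ states ([1], Theorem 8). With deterministic transitions he uses $2m+3$ states ([1], Theorem 11), and with no randomization at all $O(m+n\log n)$ states ([1], Theorem 13). We know of no later improvement of these bounds. Moreover, [1], Theorem 10, states that for $n\ge4$ the players cannot all have fewer than $2m$ states.

Our main result is that $m+C_n$ states suffice in the same model. Thus Theorem 10 of [1] does not hold as stated. Its proof finds states in which two players keep each other away from equilibrium forever, but it does not show that these states are reached from the starting states. We show that all such traps can be avoided. We also prove that $2m$ states are indeed necessary in two cases: when $n\ge3$ and the initial states are arbitrary, and when actions are pure and $n$ is large relative to $m$.

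Section 2 gives the model and lists the results. Section 3 treats mixed actions and Section 4 treats pure actions. Appendix A contains the proof of Theorem 8.

## 2 The Model

The model is that of [1].

### 2.1 The Game

The players are $1,\dots,n$, with $n\ge2$. Player $i$ has the action set $A^i=\{1,\dots,m^i\}$, with $m^i\ge2$. Put $A=\prod_iA^i$, $A^{-i}=\prod_{l\ne i}A^l$ and $\mu=\min_i m^i$. These sets are fixed, and a game is a tuple $U=(u^1,\dots,u^n)$ of functions $u^i:A\to\mathbb R$.

Player $i$ *best replies* at the profile $a\in A$ if $a^i$ maximizes $u^i(\cdot,a^{-i})$. A profile at which all players best reply is a *pure Nash equilibrium*, or simply an *equilibrium*.

### 2.2 The Dynamic Setup

In each period $t=1,2,\dots$ the players act simultaneously, and all of them then observe the realized profile $a(t)$. Play *converges* to $a$ if $a(t)=a$ for all large $t$.

### 2.3 Automata

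An automaton for player $i$ has a finite set of states $\Psi^i$, a starting state, an action function $f^i:\Psi^i\to\Delta(A^i)$ and a transition function $g^i:A\times\Psi^i\to\Delta(\Psi^i)$. In state $s$ the player draws his action from $f^i(s)$, observes the realized profile $a$, and draws his next state from $g^i(a,s)$. All draws are independent.

The automaton has *pure actions* if $f^i$ is deterministic, and *deterministic transitions* if $g^i$ is. The terms *mixed actions* and *stochastic transitions* mean that the corresponding restriction is not imposed. A *$k$-automaton* has at most $k$ states.

### 2.4 Strategy Mappings

An *uncoupled strategy mapping* assigns to each player $i$ and each payoff function $u^i$ an automaton $\varphi^i(u^i)$. It is a *PN-mapping* if, in every game that has an equilibrium, the play of $\varphi^1(u^1),\dots,\varphi^n(u^n)$ converges almost surely to an equilibrium.

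### 2.5 The Results

In this summary $n\ge3$ and every player has $m$ actions. The constant $C_n$ is $2^{O(n^2\log n)}$. Throughout the paper, constants hidden in $O(\cdot)$ are absolute.

- Uncoupled PN-mappings exist with the following numbers of states per player:

| actions | transitions | in [1] | here |
|---|---|---|---|
| mixed | stochastic | $2m$ | $m+C_n$ (Theorem 1) |
| mixed | deterministic | $2m+3$ | $m+C_n$ (Theorem 1) |
| pure | stochastic | $2m$ | unchanged |
| pure | deterministic | $O(m+n\log n)$ | $\min\{4m,\ 2m+O(1+m/n)\}$ (Theorems 7, 8) |

- Every player needs more than $m$ states. If convergence is required from arbitrary initial states, every player needs $2m$ (Theorem 6).
- With pure actions and $n\ge4$, some player needs at least $2m-O(m\log m/n)$ states (Theorem 9).

We do not determine the best $C_n$, or whether it must grow with $n$. The optimum for pure actions with $n$ fixed also remains open.

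## 3 Mixed Actions

### 3.1 Deterministic transitions

We will give each player one state for every action, together with a small number of control states.

**Theorem 1** *For every $n\ge2$ there is a constant $C_n=2^{O(n^2\log n)}$ with the following property. Let*
$$k^i\ \ge\ m^i+C_n\lceil m^i/\mu\rceil\qquad(i=1,\dots,n).$$
*Then there exists an uncoupled PN-mapping to $k^i$-automata with deterministic transitions and mixed actions. In particular, if every player has $m$ actions, $m+C_n$ states per player suffice.*

The players will commit to their final actions in groups. The last member $j$ of a group must keep his intended action somewhere while the others confirm it, and he has no states in which to do so. Another player therefore keeps it for him, by playing an action that encodes it. The code is a *smaller* number than the action itself, and a minimality argument shows that this can be done safely.

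We need a definition and two lemmas. They apply to games with any number of players.

**Definition 2** *A **partial profile** $x^V$ specifies an action for each player in a set $V$. Player $i\in V$ is **content** at $x^V$ if he best replies at every profile extending $x^V$. The partial profile is*

- *a **trap** if every member of $V$ is content at it;*
- ***good** if it extends to an equilibrium;*
- ***loose** if its restriction to $S$ is not a trap for any nonempty $S\subseteq V$.*

*Given a linear order on $V$, player $i\in V$ is a **guard** of $x^V$ if he is not content at its restriction to himself and his predecessors.*

A player who is content at a partial profile is content at all its extensions. Whether he is content, and whether he is a guard, depend on his own payoffs only.

**Lemma 3** *(a) If $x^V$ is loose, then in some order all members of $V$ are guards. (b) For every $x^V$ and every order, the restriction of $x^V$ to a set of guards is loose.*

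**Proof.** (a) If $V\neq\emptyset$, some member is not content at $x^V$. Put him last and order the others by induction. (b) In a nonempty set $S$ of guards, the last member is not content at $x^S$. ■

The *weight* of $x^V$ is $\sum_{i\in V}x^i$. An equilibrium is a good trap, so a game with an equilibrium has a nonempty good trap of least weight.

**Lemma 4** *Let $a^T$ be a nonempty good trap of least weight, and let $j\in T$. Then $a^{T\setminus\{j\}}$ is loose.*

*Suppose further that some player is outside $T$, and that $c<a^j$ is an action of every player. Then there is a player $h\notin T$ such that, with $c$ assigned to $h$:*

*(i) $(a^{T\setminus\{j\}},c)$ is loose;*

*(ii) if $h$ is content at $(a^T,c)$, then $(a^T,c)$ is a good trap.*

**Proof.** A nonempty trap within $a^{T\setminus\{j\}}$ would be good and lighter than $a^T$. This proves the first statement, and for (i) it remains to exclude traps containing $h$.

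*Case 1: some $h\notin T$ is not content at $(a^T,\alpha)$ for any $\alpha\in A^h$.* Then (ii) is vacuous. Also $h$ is not content at any restriction of $(a^T,c)$, which gives (i).

*Case 2: every $l\notin T$ has an action $d^l$ such that he is content at $(a^T,d^l)$.* Take any $h\notin T$. If he is content at $(a^T,c)$, this partial profile is a trap. Giving each remaining player $l$ the action $d^l$ extends it to an equilibrium. This proves (ii).

Now suppose that $(a^S,c)$ is a trap for some $S\subseteq T\setminus\{j\}$. Then $h$ is content at $(a^T,c)$, so $(a^S,c)$ is good by (ii). Since $c<a^j$, it is lighter than $a^T$, a contradiction. ■

**Proof of Theorem 1.** We define the automata, count their states, and then prove convergence.

**Plans.** A *plan* for a nonempty set $R$ of players is of one of two types.

- *Type I* consists of a nonempty set $W\subseteq R$ with $|R\setminus W|\le1$ and, for each $l\in W$, an order on $W\setminus\{l\}$. We put $V=W$.
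- *Type II* consists of a set $W\subseteq R$, a player $j\in W$, a set $H\subseteq R\setminus\{j\}$ with $|H|\le1$ and $W\cup H\ne R$, and an order on $V=(W\setminus\{j\})\cup H$.

Let $P_n\ge3$ be the number of pairs ($R$, plan for $R$). Then $P_n\le2^{O(n)}(n!)^n=2^{O(n^2\log n)}$.

If $\mu<P_n$, then $4m^i\le m^i+3P_n\lceil m^i/\mu\rceil$, and the result follows from Theorem 7, whose proof is independent of this section. So assume $\mu\ge P_n$.

**Seats.** For each $\alpha\in A^i$, player $i$ has a state called the *seat* $\alpha$, in which he plays $\alpha$. He stays there as long as he best replies at the realized profile. Otherwise he leaves, and from the next period he is an *uninformed roamer*, as defined below.

**Attempts.** For each set $R$ containing him, a player has a state $\mathrm{start}(R)$. The starting state is $\mathrm{start}(\{1,\dots,n\})$. We will prove that whenever some player is in a state $\mathrm{start}(R)$, the following holds:

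> $(*)$ All members of $R$ are in $\mathrm{start}(R)$, and the other players are seated at a good trap of $U$.

The players outside $R$ then never move again. Fixing their actions gives a game $U_R$ among the members of $R$. This game has an equilibrium, and each of its good traps, together with the fixed actions, is a good trap of $U$. The fixed actions are observed in every period, so they need not be stored.

From $\mathrm{start}(R)$ the members of $R$ make an *attempt*, whose periods we number from 1. The terms of Definition 2 now refer to $U_R$.

*Period 1.* All members of $R$ play uniformly at random. The action of the lowest-indexed member selects a plan, through a fixed map onto the plans for $R$.

*Period 2.* All members of $R$ play uniformly again. Let $x$ be the result. It determines a partial profile $z^V$ and a test for each member of $R$.

For Type I, put $z^V=x^W$. A player $i\in W$ *passes* if he is content at $x^W$ and is a guard of $x^{W\setminus\{l\}}$ for every $l\in W\setminus\{i\}$. A player in $R\setminus W$ always passes.

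For Type II, write
$$x^j=1+q\mu+c,\qquad 0\le c<\mu.$$
Say that $x$ *matches* the plan if $c=0$ exactly when $H=\emptyset$, and $x^h=c$ for $h\in H\cap W$. Everybody sees whether $x$ matches. If it does not, all members of $R$ return to $\mathrm{start}(R)$. If it does, put $z^h=c$ for $h\in H$, and $z^i=x^i$ for the other $i\in V$. Note that $z$ agrees with $x$ on $W\setminus\{j\}$. A player $i\in R$ *passes* if all of the following hold:

1. he best replies at $x$;
2. if $i\in W$, he is content at $x^W$;
3. if $i\in V$, he is a guard of $z^V$;
4. if $i\in H\setminus W$, he is not content at $(x^W,z^i)$.

For both types, each $i\in V$ who passes moves to the seat $z^i$. Every other member of $R$ stores $R$, the plan, his own test result and the parities of the $z^l$, $l\in V$. For Type II he also stores the parity of $x^j$, and player $j$ stores $q$ in addition.

*Period 3.* A member $i$ of $V$ who failed plays 1 or 2, whichever differs in parity from $z^i$. For Type II, player $j$ plays uniformly. Every other member of $R\setminus V$ plays 1 if he passed and 2 if he failed. The unseated players thereby learn all test results, except that of $j$.

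For Type II, if all members of $R$ passed, player $j$ recovers $x^j$. Indeed, he has stored $q$, and $c$ is the action just played by the member of $H$, or $0$ if $H=\emptyset$. He moves to the seat $x^j$ if all passed and his own action in this period was $x^j$. Otherwise he does not sit.

*Period 4.* For Type II, if $j$ did not sit, he plays 1 or 2, whichever differs in parity from $x^j$. All other members of $R$ who have not taken a seat in this attempt play 1.

A Type I attempt *succeeds* if everybody passed. A Type II attempt *succeeds* if $j$ took his seat. Put $R'=R\setminus W$ after a success and $R'=R$ otherwise. The members of $R$ who took no seat in this attempt now know $R'$. They store it, and from period 5 on they are *informed roamers*.

**Roaming.** A roamer plays 1 in his first period of roaming. Later he plays uniformly if his previous action was 1, and plays 1 otherwise.

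There is one exception, the *call*. An informed roamer plays 3 if he was roaming in the previous two periods and every member of $R'$ played $1,2$ in them.

A roamer of either kind stops when he sees some player play $1,2,3$ in three consecutive periods, during all of which he himself was roaming. He then moves to $\mathrm{start}(Z)$, where $Z$ is the set of players who played $1,2$ in the first two of these periods.

Transitions not specified above will never be used, and are fixed arbitrarily.

**The number of states.** All transitions are deterministic, and those of player $i$ depend on $U$ only through $u^i$. A roamer stores at most $R'$ and who played 1 or 2 in his last two periods of roaming. This takes $2^{O(n)}$ states. During an attempt, any other unseated player stores at most $R$, a plan, $O(n)$ bits, and the number $q<\lceil m^i/\mu\rceil$. So player $i$ has $m^i$ seats and at most $2^{O(n)}P_n\lceil m^i/\mu\rceil$ other states, as required.

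**Convergence.** Let $U$ have an equilibrium. Then $(*)$ holds initially, with the empty trap. Consider an attempt that begins with $(*)$. A mismatch restores $(*)$ at once, so in Claims 1 and 2 we assume that none occurs.

*Claim 1. After period 4, the players outside $R'$ are seated at a good trap of $U$. The seats occupied by members of $R'$ form a loose partial profile of $U_{R'}$. All informed roamers belong to $R'$, and there is at least one if $R'\ne\emptyset$.*

Suppose that a Type I attempt fails. Some $l\in W$ failed his test, and he becomes informed. All players who sat are guards of $x^{W\setminus\{l\}}$, so Lemma 3(b) gives looseness.

Suppose that a Type I attempt succeeds. Exactly the members of $W$ sat, and $x^W$ is a trap. It is good, because at most one player remains and he can be given a best reply. That player, if he exists, becomes informed.

In a Type II attempt, the members of the nonempty set $R\setminus(W\cup H)$ become informed. If the attempt fails, all players who sat are guards of $z^V$, and Lemma 3(b) applies again.

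Finally, suppose that a Type II attempt succeeds. By conditions 1 and 2, $x^W$ is a good trap. It was played in period 3, so no member of $W\setminus\{j\}$ left his seat then. From period 4 on, all of $W$ is therefore seated at $x^W$. The only member of $R'$ who may be seated is the member of $H\setminus W$, and his seat is loose in $U_{R'}$ by condition 4. □

*Claim 2. If $R'\ne\emptyset$, then almost surely the roaming ends, and at that moment $(*)$ holds for $R'$.*

Nobody roams before period 4. So a roamer stops only after some player plays $2,3$ in consecutive periods, both numbered at least 5. A seated player who plays 2 plays 2 or 1 next. A roamer who plays 2 plays 1 next, unless he calls. Hence nobody stops before the first call.

Suppose that the first call occurs in period $t+2$. All members of $R'$ played $1,2$ in periods $t,t+1$. A player seated at 1 in period $t$ would play 1 in period $t+1$, whether or not he left his seat. So all members of $R'$ were roaming in periods $t,t+1,t+2$, and all of them stop together. The other players have constant actions, so $Z=R'$, and $(*)$ holds.

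It remains to show that a call occurs. Suppose that some members of $R'$ are seated. Their seats do not form a trap, so one of them fails to best reply against some choice of actions by the roamers. With probability at least $|A|^{-2}$, the roamers all play 1 and then, unless somebody has already left his seat, make that choice. Looseness is preserved when a player leaves. Thus almost surely all members of $R'$ come to roam. From then on, unless a call comes first, they all play $1,2$ in the next two periods with probability at least $|A|^{-2}$. So a call occurs almost surely. □

*Claim 3. Given the past, the attempt succeeds with probability at least $|A|^{-3}$.*

It suffices to find a plan and an $x$, matching in the case of Type II, for which everybody passes. Let $a^T$ be a nonempty good trap of $U_R$ of least weight.

If $|R\setminus T|\le1$, take Type I with $W=T$, and let $x$ extend $a^T$. Each $a^{T\setminus\{l\}}$ is loose by Lemma 4, so Lemma 3(a) supplies the orders.

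If $|R\setminus T|\ge2$, take Type II with any $j\in T$, and write $a^j=1+q\mu+c$ with $0\le c<\mu$. If $c=0$, take $W=T$ and $H=\emptyset$, and let $x$ be an equilibrium extending $a^T$.

If $c\ge1$, then $c<a^j$ and $c$ is an action of every player. Take $H=\{h\}$, with $h$ from Lemma 4.

- If $h$ is not content at $(a^T,c)$, take $W=T$ and an equilibrium $x$ extending $a^T$.
- If $h$ is content at $(a^T,c)$, take $W=T\cup\{h\}$ and an equilibrium $x$ extending $(a^T,c)$. It exists by Lemma 4(ii).

In each of these Type II cases $W\cup H\ne R$, the profile $x$ matches, and conditions 1, 2 and 4 hold. By Lemma 4, $z^V$ is loose, so Lemma 3(a) supplies an order for which condition 3 holds. □

By the three claims, as long as $R\neq\emptyset$, almost surely some later attempt succeeds. Each success shrinks $R$. After at most $n$ successes all players are seated at a trap. This is an equilibrium, and it is played forever. ■

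### 3.2 Stochastic transitions

We will show that for $n\ge3$ the leading term $m^i$ cannot be lowered, even with stochastic transitions. The argument refines [1], Lemma 4, for a player whose payoff is identically zero. Call an action *single* in an automaton if exactly one state plays it with probability 1.

**Lemma 5** *Let $n\ge3$ and let $\varphi$ be an uncoupled PN-mapping. Fix a player $i$.*

*(a) For every $y\in A$ there is a game $U_y$ with $u^i\equiv0$ whose only equilibrium is $y$.*

*(b) If $\varphi^i(0)$ has $m^i+r$ states, then $r\ge0$ and at least $m^i-r$ actions are single.*

*(c) In $\varphi^i(0)$, the state of a single action is never left.*

**Proof.** (a) Each player $l\ne i$ gets 1 if $a^l=y^l$ and 0 otherwise, with an exception for two fixed players $p,p'\neq i$. When $a^i\ne y^i$, player $p$ instead gets 1 if $a^p+a^{p'}$ is even, player $p'$ gets 1 if it is odd, and each gets 0 otherwise. No profile with $a^i\ne y^i$ is then an equilibrium, and among the others only $y$ is.

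(b) Convergence in $U_y$ requires a state that plays $y^i$ with probability 1. Otherwise player $i$ would play another action with probability bounded away from zero in every period. So every action has such a state, and at most $r$ actions have more than one.

(c) Let $s$ be the state of a single action. Suppose that it is left with positive probability after a profile $y$ in which $y^i$ is that action. Every other state plays an action other than $y^i$ with positive probability. So, from any states, the probability of playing $y$ twice in succession is bounded away from 1. This contradicts convergence in $U_y$. ■

**Theorem 6** *Let $n\ge3$. Every uncoupled PN-mapping to $k^i$-automata satisfies*
$$k^i\ \ge\ m^i+\frac{m^i}{2|A^{-i}|+1}\qquad\text{for every } i.$$
*If it guarantees convergence from every combination of initial states, then $k^i\ge2m^i$ for every $i$.*

**Proof.** Let $\varphi^i(0)$ have $m^i+r$ states. Call a state *ordinary* if it is not the state of a single action. By Lemma 5(b), there are at most $2r$ ordinary states. The starting state is ordinary by Lemma 5(a) and (c), since $m^i\ge2$.

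Let $\alpha$ be single, and take $y$ with $y^i=\alpha$. In $U_y$, player $i$ almost surely enters the state of $\alpha$, and never that of another single action. So there is a pair $(s,a^{-i})$, with $s$ ordinary, after which the state of $\alpha$ has positive probability and the states of all other single actions have probability zero.

These probabilities, averaged over the player's own action, depend only on the pair and on $\varphi^i(0)$. Different single actions therefore have different pairs. Hence $m^i-r\le2r|A^{-i}|$, which gives the first statement.

If $k^i<2m^i$, some action $\alpha$ is single. Placing player $i$ initially in its state prevents convergence in $U_y$ whenever $y^i\ne\alpha$. ■

The first statement also shows that the additive term in Theorem 1 cannot depend on $n$ alone when the action sets are very unequal.

## 4 Pure Actions

### 4.1 Deterministic transitions

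We will first remove the dependence on $n$ from [1], Theorem 13. As there and in [4], the players search through all profiles in a fixed order.

**Theorem 7** *Let $n\ge2$ and $k^i\ge4m^i$ for all $i$. Then there exists an uncoupled PN-mapping to $k^i$-automata with deterministic transitions and pure actions.*

**Proof.** Fix a cyclic order of $A$. For each $\alpha\in A^i$, player $i$ has the states $(\alpha,\text{show})$, $(\alpha,\text{yes})$, $(\alpha,\text{no})$ and $(\alpha,\text{stop})$. In them he plays $\alpha$, 1, 2 and $\alpha$, respectively. He starts in $(1,\text{show})$.

In a show state he computes the successor $y$ of the observed profile. He moves to $(y^i,\text{yes})$ if he best replies at $y$, and to $(y^i,\text{no})$ otherwise. From there he moves to $(y^i,\text{stop})$ if everybody played 1, and to $(y^i,\text{show})$ otherwise. Stop states are never left. Thus the profiles are tested in order, and play stops at the first equilibrium tested. ■

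When there are many players, the factor 4 can be lowered almost to 2.

**Theorem 8** *Let each of $n\ge2$ players have $m$ actions. Then there exists an uncoupled PN-mapping to $(2m+O(1+m/n))$-automata with deterministic transitions and pure actions.*

See Appendix A for the proof.

### 4.2 Stochastic transitions

We will show that with many players the factor 2 is necessary for pure actions. As in communication lower bounds for equilibria (see, e.g., [5]), the proof hides a comparison of two private tables in the payoffs.

**Theorem 9** *Let each of $n\ge4$ players have $m$ actions, and put $d=\lfloor n/2\rfloor-1$. Suppose that an uncoupled PN-mapping gives every player a $k$-automaton with pure actions and stochastic transitions. Then*
$$k\ >\ m+m(4m^3)^{-1/d}\ \ge\ 2m-\frac{m\ln(4m^3)}{d}.$$

**Proof.** The second inequality follows from $e^{-x}\ge1-x$. Put $r=k-m$, so that $r\ge1$ by Theorem 6. Suppose that the first inequality fails. Then $r<m$ and $(m/r)^d\ge4m^3$.

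Give players $3,\dots,n$ the zero payoff. By Lemma 5, each such player $i$ has a set $D^i$ of exactly $r$ actions outside which all actions are single. Since actions are pure, once he plays an action outside $D^i$ he plays it forever.

Write $w=(a^3,\dots,a^n)$ and $D=\prod_{i\ge3}D^i$. Split $\{3,\dots,n\}$ into sets $I_1,I_2$, each of size at least $d$. For $p=1,2$ let
$$E_p=\{w\notin D:\ w^i\in D^i\text{ for all } i\in I_{3-p}\}.$$
Then $|E_p|=\big((m/r)^{|I_p|}-1\big)r^{n-2}\ge(4m^3-1)r^{n-2}$.

For a $\{0,1\}$-valued function $F$ of $w$, let $u^1_F$ be the indicator that $a^1+a^2+F(w)$ is even, and let $u^2_F$ be the indicator that it is odd. The game with payoffs $(u^1_F,u^2_G)$ has an equilibrium extending $w$ if and only if $F(w)\ne G(w)$.

Label the states of each automaton by $1,\dots,k$, adding unused states if necessary. The *skeleton* of an automaton of player 1 or 2 consists of:

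- its starting state and its action function;
- the support of its transition for each state, each action of the other of these two players, and each $w\in D$.

Since $k\le2m-1$, the number $N$ of possible skeletons of either player satisfies
$$\log_2N\le\log_2(km^k)+k^2mr^{n-2}\le km(k+1)r^{n-2}\le(4m^3-2m^2)r^{n-2}\le|E_p|-2 .$$

Call $F$ *$p$-isolated* if there is no $F'\ne F$ that agrees with $F$ outside $E_p$ and for which $\varphi^p(u^p_{F'})$ and $\varphi^p(u^p_F)$ have the same skeleton. Among the $2^{|E_p|}$ functions with given values outside $E_p$, at most $N$ are $p$-isolated. So at most a quarter of all functions are $p$-isolated. Choose $F$ that is neither 1-isolated nor 2-isolated, with witnesses $F_1$ and $F_2$.

Let $U_1$ be the game with payoffs $(u^1_{F_1},u^2_F)$, and $U_2$ the game with payoffs $(u^1_F,u^2_{F_2})$. The game $U_p$ has equilibria, and all of them have $w\in E_p$. Players 1 and 2 have the same skeletons in both games, and the other players have the same automata.

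In $U_1$, the play $w(t)$ almost surely leaves $D$. Take a sequence of state combinations that has positive probability in $U_1$ and ends at the first $t$ with $w(t)\notin D$. It has positive probability in $U_2$ as well. At its end some player $i\ge3$ plays outside $D^i$, and he does so forever. This prevents convergence in $U_1$ if $i\in I_2$, and in $U_2$ if $i\in I_1$, a contradiction. ■

Theorem 9 has three consequences for the least common size $k$ of pure-action automata.

- For $n\ge10$ we have $k>m+(m/4)^{1/4}$. So Theorem 1 fails without mixed actions.
- If $d\ge m\ln(4m^3)$, then $k\ge2m$. With stochastic transitions, $2m$ states suffice by [1], Theorem 8, so the optimum is exactly $2m$.
- By our Theorem 8, $k=(2+o(1))m$ for both kinds of transitions, as $m\to\infty$ and $n/\log m\to\infty$.

## 5 Appendix A. Proof of Theorem 8

At each stage one player issues commands, while every other player stores an action and one bit. A bit is transmitted by altering the stored action and then restoring it. This use of occupied memory is borrowed from catalytic computation [6].

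**Proof.** Let $\nu$ be the least even integer with $\nu\ge\max\{22,m/n\}$. We must use at most $2m+O(\nu)$ states. If $m\le4\nu+2$, Theorem 7 suffices. So assume $m\ge4\nu+3$, which implies $n\ge5$.

**Frames.** Call the actions $1,\dots,4\nu$ *signals*. A profile with no signal is *plain*. In any other profile, the *leader* is the lowest-indexed player who plays a signal. The other players are *followers*, ranked $1,\dots,n-1$ by index. The *frame* of the profile consists of the leader's identity and the followers' actions. Each frame belongs to exactly $4\nu$ profiles.

There are $(m-4\nu)^n\le e^{-4}m^n<m^n/5$ plain profiles, and hence at least $m^n/(5\nu)$ frames. We can therefore give each frame a list of $5\nu$ *candidates* as follows. For $v\le4\nu$, candidate $v$ is the profile of that frame in which the leader plays $v$. The other $\nu$ candidates are plain, and are chosen so that every plain profile is on some list. Thus every profile is a candidate. Fix a cyclic order of the frames.

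**Follower states.** Each player has states $(\alpha,b)$, with $1\le\alpha\le2\lceil m/2\rceil$ and $b\in\{0,1\}$. In such a state he plays $\alpha$, except that he plays $m-1$ if $\alpha=m+1$. To *flip* is to exchange $\alpha$ with its partner in the pairs $\{1,2\},\{3,4\},\dots$. A flip changes the parity of the action played, but not whether it is a signal.

Each player also has the states of the leader's program, given below. The *entry states* of a frame are the first state of this program for its leader, and $(y^i,0)$ for a follower whose action in the frame is $y^i$. The starting states are the entry states of a fixed frame.

A player in a follower state stays there if the observed profile is plain. Otherwise he reads the frame and his rank from the profile, and obeys the leader's signal. The commands are:

- SET$_\beta$, for $\beta=0,1$. Put $b:=\beta$.
- ASK$_p$, for $1\le p\le5\nu/2$. The new bit is 0 if he best replies at candidate $2p-1+b$, and 1 otherwise.
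- MASK$_r$, for $r$ modulo 4. Followers of rank $\equiv r$ keep their bits. The follower of highest rank $\equiv r+2$ puts $b:=1$; this bit is the *marker*. All others put $b:=0$.
- SEND$_\pi$, for $\pi$ modulo 2. A follower of rank $\equiv\pi$ flips if $b=1$, and keeps his bit. Any other follower puts $b:=e$. Here $e$ is the parity of the observed action of the follower ranked one higher, or 0 if there is none.
- UNDO$_\pi$, for $\pi$ modulo 2. A follower of rank $\equiv\pi$ flips if $b=1$, and puts $b:=0$. Any other follower puts $b:=b+e \bmod 2$, with $e$ read from the current profile.
- JUMP$_v$, for $4\nu<v\le5\nu$. If $b=1$, follower $i$ moves to $(y^i,0)$, where $y$ is candidate $v$.
- NEXT. If $b=1$, he moves to his entry state for the next frame.

There are $7\nu/2+11\le4\nu$ commands, so each can have its own signal. Unused signals have no effect.

**The leader's program.** The leader examines the candidates $v=1,\dots,5\nu$ in turn. Write $v=2p-1+\beta$ with $\beta\in\{0,1\}$. For each $r=0,1,2,3$ he does the following.

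He first issues SET$_\beta$, ASK$_p$ and MASK$_r$. Now a follower of rank $\equiv r\pmod4$ has bit 1 exactly when he does not best reply at candidate $v$. The only other 1 is the marker, which exists because $n-1\ge4$.

He then performs *shifts* $d=1,2,\dots$. Shift $d$ consists of SEND$_\pi$ followed by UNDO$_\pi$, where $\pi\equiv r+1-d\pmod2$. Suppose that before it all 1's are at ranks of parity $\pi$, as is true for $d=1$. A follower with bit 1 flips twice, so his action is restored. The follower ranked just below him adds the two parities he has seen, and so obtains that bit. Thus every bit moves down one rank, and the supposition holds for $d+1$. Flips change neither the leader nor the ranks.

By comparing the two actions of the follower of rank 1, the leader reads in shift $d$ the bit that began at rank $d$. He keeps only $d$ modulo 4. A 1 read when $d\equiv r$ is an objection to the candidate, and a 1 read when $d\equiv r+2$ is the marker. He stops two shifts after reading the marker, and has then read all ranks $\equiv r$.

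After the four values of $r$ he knows whether all followers best reply at candidate $v$. He checks his own best reply from the frame observed during ASK. So he knows whether the candidate is an equilibrium. There are three ways to leave the frame.

*Candidate $v>4\nu$ is an equilibrium $y$.* The leader $l$ issues SET$_1$ and JUMP$_v$, and moves to $(y^l,0)$ as the followers jump. The profile $y$ is plain, so it is played forever.

*Candidate $v\le4\nu$ is an equilibrium.* The leader issues SET$_0$ and enters an absorbing state that plays $v$. The followers now have bit 0 and receive the same signal forever. SET, ASK and MASK change no action. Under any other command, the followers whom it could move have bit 0 and keep it, so they do not move. Hence candidate $v$ is played forever.

*No candidate is an equilibrium.* The leader issues SET$_1$ and NEXT, and moves to his entry state for the next frame together with the followers.

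Every profile is a candidate of some frame, so play converges to an equilibrium whenever one exists. The leader's program stores $v$ and a bounded number of bits, so it has $O(\nu)$ states. Each player thus has at most $2(m+1)+O(\nu)=2m+O(1+m/n)$ states, and his automaton depends on his own payoffs only. ■
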